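\documentclass{article}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\mathcal R}

\begin{document}

\title{Optimal Control of the SIR Model at Low Infection with Unknown Risk Aversion, with an Application to COVID-19}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the SIR model with treatment uncertainty of \citet{DS}, the optimal proportion of patients to treat depends on the risk aversion of the decision-maker. We ask how well one policy can serve a compact interval of risk aversions, and answer for long horizons $T$ in the low infection regime, where the dynamics are linear. First, for an Ornstein--Uhlenbeck treatment rate, we show that a family of upper bounds on the growth rates of the moments of the infection can be met if and only if a convex function lies between these bounds and the individually optimal rates. Second, for a constant treatment rate, we compute the rate $\rho$ at which the minimax regret in log certainty equivalents grows. It is positive unless full treatment is optimal throughout the interval. Third, for a constant treatment rate and $\rho>0$, we find the next term with its exact constant. It is of order $\log T$ when the horizon is known, and of order $T^{1/3}$, in the sense of the upper limit, when one policy must serve all horizons. Explicit feedback policies attain both terms. Finally, we evaluate the constants for the COVID-19 parameters of Ding and Schellhorn.
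\end{abstract}

\section{Introduction}

This article studies the model of \citet{GS} with the constraint introduced by \citet{DS}: the control $\alpha\in[0,1]$ is the proportion of the infected who are treated. At low infection and with a constant treatment rate, Ding and Schellhorn show that the optimal $\alpha$ is a constant which depends on the risk-aversion parameter $\gamma$. Over the range $-5\le\gamma\le-1$ of their application, this constant runs from $21\%$ to $100\%$. A health authority can implement only one policy, and its members need not agree on $\gamma$. How much must they lose, and which policy loses least?

We give three results. First, we determine which growth rates of the moments of the infection can be achieved together. H\"older's inequality turns out to be the only obstruction, even when the treatment rate is an Ornstein--Uhlenbeck process. Second, for a constant treatment rate, we give the growth rate of the minimax regret in closed form. Third, when that rate is positive, we find the next term of the regret, for a known and for an unknown horizon. In that case no deterministic policy attains even the optimal rate.

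The closest earlier work we know is \citet{BS}, who find minimax-regret investment decisions for an interval of risk aversions. Their outcomes are lognormal, which corresponds here to deterministic policies; we optimize over all adapted policies. \citet{DSt} study equilibrium investment when risk aversion is random. \citet{BPS} and \citet{Marthe} study how optimal policies in risk-sensitive control vary with the risk parameter. The usual device for serving several investors at once is to divide wealth among their strategies, as in \citet{Cover}. It is of no help here: an average is governed by its largest term, which is the best one for wealth and the worst one for infections.

Our proofs borrow from two sources. The policies are built with tools of online learning, namely projected gradient steps \citep{Zinkevich} and potentials \citep{CBL}, used much as \citet{ABH} use them to recover the approachability theorem of \citet{Blackwell}. The $T^{1/3}$ lower bound adapts the two-barrier argument of \citet{Jaffuel} for branching random walks. Since our process is controlled, a submartingale replaces the small deviation estimate used there.

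Section \ref{sec:model} sets up the model and the regret. Section \ref{sec:first} contains the first-order results and Section \ref{sec:second} the second-order results. Section \ref{sec:covid} treats the COVID-19 parameters, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

\section{A Stochastic SIR Model with Unknown Risk Aversion}
\label{sec:model}

In the low infection regime of \citet[Sec.~3]{DS}, the proportion of susceptibles is frozen at one and transmission noise is dropped. The proportion of infected $I$ and the impact of treatment risk $X$ satisfy
\begin{equation}
\label{model}
\begin{aligned}
dI(t)&=\big(r+\alpha(t)\sigma X(t)\big)I(t)\,dt+\alpha(t)\sigma I(t)\,dB(t),\\
dX(t)&=\lambda_x(\bar X-X(t))\,dt-\sigma_x\,dB(t).
\end{aligned}
\end{equation}
Here $B$ is a Brownian motion, $r$ is the growth rate without treatment, $\sigma,\lambda_x>0$, and $\sigma_x$ has either sign. The initial values $I(0)>0$ and $X(0)$ are deterministic. All our results concern these linear dynamics, which are not stopped at $I=1$. A \emph{policy} is a $[0,1]$-valued process $\alpha$, progressively measurable for the filtration $(\mathcal F_t)$ of $B$. The treatment rate is \emph{constant} when $\sigma_x=0$ and $X\equiv-k/\sigma$. In that case we assume $k>0$, so that treatment helps on average.

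A decision-maker with parameter $\gamma\le0$ minimizes $\E[I(T)^{p}]$, where $p=1-\gamma$. We only know that
\[
p\in P=[p_1,p_2],\qquad 1\le p_1<p_2<\infty .
\]
Let $Y(t)=\log(I(t)/I(0))$ and
\[
F_T^\alpha(p)=\log\E\big[e^{pY(T)}\big],\qquad F_T(p)=\inf_\alpha F_T^\alpha(p).
\]
Decision-maker $p$ is indifferent between $I(T)$ and the sure level $\E[I(T)^p]^{1/p}$, her \emph{certainty equivalent}. The \emph{regret} of a policy is
\[
\Reg_T(\alpha)=\sup_{p\in P}\frac{F_T^\alpha(p)-F_T(p)}{p}.
\]
Thus $e^{\Reg_T(\alpha)}$ is the largest factor by which anyone's certainty equivalent exceeds what she could obtain by choosing the policy herself.

\section{Results at First Order}
\label{sec:first}

\subsection{Ornstein--Uhlenbeck Treatment Rate}

Each $F_T^\alpha$ is convex by H\"older's inequality, but the infimum $F_T$ need not be. At the exponential scale, this is the only source of conflict between decision-makers.

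\begin{theorem}
\label{thm:region}
In the model \eqref{model}, $F_T/T$ converges uniformly on $P$ to a Lipschitz function $\Lambda$. For any $H:P\to\mathbb R$, the following are equivalent.
\begin{itemize}
\item[(a)] There are policies $\alpha^T$ with $\limsup_{T\to\infty}F_T^{\alpha^T}(p)/T\le H(p)$ for all $p\in P$.
\item[(b)] There is a convex function $G$ with $\Lambda\le G\le H$ on $P$.
\item[(c)] There is one policy $\alpha$, independent of $T$, with $F_T^\alpha(p)\le TH(p)+o(T)$ uniformly in $p\in P$.
\end{itemize}
Moreover, if $\underline\Lambda$ is the greatest convex minorant of $\Lambda$ on $P$, then
\begin{equation}
\label{rho}
\lim_{T\to\infty}\frac1T\inf_\alpha\Reg_T(\alpha)=\rho:=\max_{p\in P}\frac{\Lambda(p)-\underline\Lambda(p)}{p},
\end{equation}
and one policy satisfies $\Reg_T(\alpha)/T\to\rho$.
\end{theorem}

The proof, in Appendix \ref{app:region}, does not require a solution of the constrained problem for any individual $p$.

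\subsection{Constant Treatment Rate}

Put $\kappa=k/\sigma^2$, $\theta=k/\sigma$ and
\[
\psi(\alpha,p)=p(r-k\alpha)+\tfrac12p(p-1)\sigma^2\alpha^2 .
\]
For every policy, $\exp\big(pY(t)-\int_0^t\psi(\alpha(u),p)\,du\big)$ is a martingale. The minimizer of $\psi(\cdot,p)$ on $[0,1]$ is
\[
a(p)=\min\Big(1,\frac{\kappa}{p-1}\Big),\qquad a(1)=1 .
\]
This is the control of \citet[Thm.~2]{DS}. It follows that $F_T=T\Lambda$, where
\begin{equation}
\label{Lambda}
\Lambda(p)=\psi(a(p),p)=
\begin{cases}
p(r-k)+\frac12\sigma^2p(p-1), & 1\le p\le1+\kappa,\\[3pt]
pr-\dfrac{\theta^2p}{2(p-1)}, & p\ge1+\kappa .
\end{cases}
\end{equation}
It also follows that $e^{pY(t)-\Lambda(p)t}$ is a submartingale under every policy.

The function $\Lambda$ is continuously differentiable. It is strictly convex where everyone is treated and strictly concave where treatment is partial. When $p_2>1+\kappa$, define
\[
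\hat p=p_2-(p_2-1-\kappa)\sqrt{\frac{p_2}{p_2-1}},\qquad p_0=\max(p_1,\hat p),
\]
and let $\ell$ be the affine function that agrees with $\Lambda$ at $p_0$ and $p_2$. We write $\bar p=p/(p-1)$ for the conjugate exponent of $p$.

\begin{theorem}
\label{thm:rate}
Let the treatment rate be constant. If $p_2\le1+\kappa$, full treatment has zero regret. If $p_2>1+\kappa$, then $\rho>0$, and the maximum in \eqref{rho} is attained at a single point $p_*$. It satisfies $\max(p_0,1+\kappa)<p_*<p_2$ and
\[
\bar p_*=\frac{\sqrt{-2\ell(0)}}{\theta},\qquad
\rho=r+\frac{\theta^2}{2(p_*-1)^2}-\frac{\Lambda(p_2)-\Lambda(p_0)}{p_2-p_0}.
\]
In particular, if $p_1\ge1+\kappa$, then
\[
\bar p_*=\sqrt{\bar p_1\bar p_2},\qquad
\rho=\frac{\theta^2}{2}\big(\sqrt{\bar p_1}-\sqrt{\bar p_2}\big)^2 .
\]
\end{theorem}

See Appendix \ref{app:rate} for the proof. We note two more consequences of Theorem \ref{thm:region} for a constant treatment rate.

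First, a constant partial treatment can be improved for everyone else at no cost in rate to the person who chose it. Fix $p\in P$ with $p>1+\kappa$. The difference $\psi(a(p),q)-\Lambda(q)$ is positive for $q\ne p$, and equals $\frac12q(q-1)\sigma^2(a(p)-a(q))^2$ for $q$ near $p$. Hence, for small $c>0$, the function $\psi(a(p),q)-c(q-p)^2$ is a convex majorant of $\Lambda$ on $P$. Some policy therefore has the optimal rate at $p$ and a strictly smaller rate than $a(p)$ at every other $q\in P$.

Second, two decision-makers who prefer different controls can sometimes both obtain their optimal rates. For $p_1$ and $p_2$, this happens exactly when the chord of $\Lambda$ over $P$ lies above $\Lambda$. Suppose $p_2>1+\kappa$. Since $\Lambda$ is convex and then concave, the condition is equivalent to $\Lambda(p_1)\ge\Lambda(p_2)-(p_2-p_1)\Lambda'(p_2)$. For $p_1=1$ (risk neutrality) and $p_2=1-\gamma$, it reads
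\begin{equation}
\label{consensus}
|\gamma|(2-\kappa)\le2\kappa .
\end{equation}

\section{Results at Second Order}
\label{sec:second}

The policies of this section have the feedback form
\begin{equation}
\label{feedback}
\alpha(t)=a\big(q(t,Y(t))\big),\qquad
q(t,y)=\operatorname*{argmax}_{q\in P}\big\{qy-tG(q)-\Gamma(t,q)\big\},
\end{equation}
where $G$ is the convex majorant of $\Lambda$ given in \eqref{G}, and $\Gamma$ is a penalty, strictly convex in $q$. At each instant, control is handed to the decision-maker $q(t,Y(t))$, who is more risk averse when the infection is higher. Intuitively, high moments are determined by the worst paths, so the most risk averse can give up control on the other paths at little cost.

\subsection{Known Horizon}

\begin{theorem}
\label{thm:known}
Let the treatment rate be constant and $p_2>1+\kappa$. As $T\to\infty$,
\[
\inf_\alpha\Reg_T(\alpha)=\rho T+\frac{p_*-1}{2p_*}\log T+O(1).
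\]
The policy \eqref{feedback} with the penalty \eqref{Gamma1} attains this up to $O(1)$.
\end{theorem}

Appendix \ref{app:known} contains the proof. The theorem shows that feedback is needed already at first order. Indeed, $\psi$ is convex in $\alpha$, so a deterministic policy is no better than its time average. The best constant policy has regret exactly $\rho_cT$ for some $\rho_c$, and the logarithmic term forces $\rho_c>\rho$.

When $p_1\ge1+\kappa$, a constant $\alpha$ has regret rate $\max_{p\in P}\frac12\sigma^2(p-1)(\alpha-a(p))^2$. Minimizing it is a static problem of the type solved by \citet{BS}. Equating the values at the two endpoints gives
\[
\rho_c=\frac{\theta^2}{2}\big(\sqrt{\bar p_1-1}-\sqrt{\bar p_2-1}\big)^2 .
\]
Since $\bar p=p(\bar p-1)$, comparison with Theorem \ref{thm:rate} gives $p_1\le\rho_c/\rho\le p_2$ in this case.

\subsection{Unknown Horizon}

The policy of Theorem \ref{thm:known} depends on $T$. If the date of evaluation is not known in advance, the second term is much larger. Define
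\[
\chi=\frac{(p_*-p_0)(p_2-p_*)}{p_2-p_0},\qquad
d_*=\frac{3}{2p_*}\left(\frac{3\pi^2\theta^2\chi^2}{p_*-1}\right)^{1/3}.
\]

\begin{theorem}
\label{thm:unknown}
Let the treatment rate be constant and $p_2>1+\kappa$. Every policy on $[0,\infty)$ satisfies
\[
\limsup_{T\to\infty}\frac{\Reg_T(\alpha)-\rho T}{T^{1/3}}\ge d_* .
\]
The policy \eqref{feedback} with the penalty \eqref{Gamma2} does not depend on $T$ and satisfies
\[
\Reg_T(\alpha)\le\rho T+d_*T^{1/3}+O(T^{1/6}).
\]
\end{theorem}

We prove this in Appendix \ref{app:unknown}. The exponent has a simple explanation. To satisfy both $p_0$ and $p_2$ at all times, the paths of $Y$ that matter to $p_*$ must stay in a strip whose width $L$ is comparable to $\Reg_T-\rho T$. Keeping them there adds a regret of order $T/L^2$. The two quantities balance when $L$ is of order $T^{1/3}$.

\section{Application to COVID-19}
\label{sec:covid}

The parameters in \citet[Table~1]{DS} give $k=0.4612-0.2559=0.2053$ and $\sigma=0.4418$, so $\kappa\approx1.052$. Their range $-5\le\gamma\le-1$ corresponds to $P=[2,6]$. We obtain
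\[
p_0=2,\qquad p_*\approx2.829,\qquad\rho\approx0.0108,\qquad
\frac{p_*-1}{2p_*}\approx0.323,\qquad d_*\approx0.608 .
\]

\begin{table}[!htb]
\centering
\begin{tabular}{|l|l|l|}
\hline
Policy & $\alpha$ & $\lim\Reg_T/T$\\ \hline\hline
No treatment & 0 & 0.1077\\ \hline
Full treatment (optimal for $\gamma=-1$) & 1 & 0.3043\\ \hline
Optimal for $\gamma=-3$ & 0.351 & 0.0477\\ \hline
Optimal for $\gamma=-5$ & 0.210 & 0.0688\\ \hline
Best constant compromise & 0.470 & 0.0328\\ \hline
Policy of Theorem \ref{thm:unknown} & feedback & 0.0108\\ \hline
\end{tabular}
\caption{Regret rates for $-5\le\gamma\le-1$ with a constant treatment rate}
\label{tab}
\end{table}

Table \ref{tab} shows that feedback divides the best deterministic regret rate by about three. By \eqref{consensus}, a risk-neutral decision-maker can share a rate-optimal policy with one who has $\gamma=-2$, although they would treat $100\%$ and $53\%$ of patients on their own. She cannot do so with one who has $\gamma=-3$. These comparisons are asymptotic. We do not claim the same gains over a horizon of a few months, where the second-order terms are not negligible.

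\section{Conclusion}
\label{sec:concl}

At low infection, the long-run cost of disagreement about risk aversion is exactly the failure of convexity of the optimal growth rate $\Lambda$, measured by \eqref{rho}. With a constant treatment rate, this cost is positive as soon as some decision-maker in the interval prefers partial treatment. We have not determined the second-order terms in the Ornstein--Uhlenbeck case. The moderate infection regime also remains open, since there the increments of $\log I$ depend on the state of the epidemic.

\begin{appendices}

\section{Proof of Theorem \ref{thm:region}}
\label{app:region}

In all appendices, $c$ and $C$ are positive constants that may change from line to line. In this one they depend only on the parameters of \eqref{model}, on $X(0)$ and on $P$.

\paragraph{Moment bounds.}
The process $X$ is Gaussian with bounded mean, and $|\mathrm{Cov}(X(t),X(u))|\le Ce^{-\lambda_x|t-u|}$. Hence its covariance operator on $L^2[0,T]$ has norm at most $C$ and trace at most $CT$. For times $t_1,\dots,t_N$ at mutual distance at least one, the covariance matrix has norm at most $C$ and trace at most $CN$. A centered Gaussian vector $\xi$ with covariance $\Sigma$ satisfies $\E e^{c|\xi|^2}\le e^{2c\operatorname{tr}\Sigma}$ when $4c\|\Sigma\|\le1$. Therefore
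\begin{equation}
\label{gauss}
\E\exp\Big(c\int_0^TX^2dt\Big)\le e^{CT},\qquad
\E\exp\Big(c\sum_{n\le N}X(t_n)^2\Big)\le e^{CN}.
\end{equation}
Let $M=\int_t^u\alpha\,dB$ with $0\le u-t\le n$. Then, for all real $z$,
\begin{equation}
\label{subgauss}
\E[e^{zM}\mid\mathcal F_t]\le e^{z^2n/2},\qquad
\E[e^{M^2/(4n)}\mid\mathcal F_t]\le\sqrt2 .
\end{equation}
The second bound follows by integrating the first against the law $N(0,1/(2n))$.

Together with the Cauchy--Schwarz and Jensen inequalities, these bounds give $|F_T^\alpha(p)|\le CT$ for $T\ge1$ and $0\le p\le3p_2$. By convexity, the functions $F_T^\alpha/T$ have a common Lipschitz constant $K$ on $[1,2p_2]$. So do the functions $F_T/T$.

\paragraph{Restarting a policy.}
We regard a policy $\tilde\alpha$ as a functional of the Brownian path. To \emph{restart} it at time $t$ means to apply it to $B(t+\cdot)-B(t)$. For a fixed functional, changing $X(0)$ by $x$ changes $X(u)$ by $xe^{-\lambda_xu}$, and so changes $Y$ by at most $\sigma|x|/\lambda_x$. Thus, after a restart,
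\begin{equation}
\label{restart}
|Y(t+L)-Y(t)-\tilde Y|\le C(1+|X(t)|),
\end{equation}
where $\tilde Y$ depends only on the increments of $B$ on $[t,t+L]$ and has the law of $Y(L)$ under $\tilde\alpha$.

\paragraph{Existence of $\Lambda$.}
Fix $p\in P$, $L\ge1$ and $\delta\in(0,1)$. Choose $\tilde\alpha$ with $F_L^{\tilde\alpha}(p)\le F_L(p)+1$ and restart it at each multiple of $L$. By \eqref{restart}, H\"older's inequality and \eqref{gauss},
\[
F_{NL}(p)\le\frac{N}{1+\delta}F_L^{\tilde\alpha}\big((1+\delta)p\big)+C_\delta N
\le N\big(F_L(p)+C\delta L+C_\delta\big).
\]
Stopping treatment at time $NL$ shows that $F_T(p)\le F_{NL}(p)+CL$ for $NL\le T\le(N+1)L$. Hence
\[
\limsup_{T\to\infty}F_T(p)/T\le F_L(p)/L+C\delta+C_\delta/L .
\]
Take the lower limit as $L\to\infty$ and then let $\delta\to0$. This shows that $F_T(p)/T$ converges. The common Lipschitz constant makes the convergence uniform and the limit $K$-Lipschitz.

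\paragraph{The easy implications.}
Clearly (c) implies (a). If (a) holds, then $G=\limsup_TF_T^{\alpha^T}/T$ is convex and lies between $\Lambda$ and $H$, which is (b).

\paragraph{Construction of the policy in (c).}
Assume (b). Replacing $G$ by $p\mapsto\inf_{q\in P}\{G(q)+K|p-q|\}$, we may suppose that $G$ is $K$-Lipschitz. Let $G'$ be a monotone choice of subgradient with $|G'|\le K$.

By the uniform convergence above, there are positive numbers $e_n\to0$ and policies $\tilde\alpha_{n,q}$ such that
\[
F_n^{\tilde\alpha_{n,q}}(q)\le n\big(G(q)+e_n\big),\qquad n\ge1,\ q\in P .
\]
By the common Lipschitz bound, we can take $q\mapsto\tilde\alpha_{n,q}$ piecewise constant with finitely many pieces.

Let $t_1=0$, $t_{n+1}=t_n+n$ and $q_1=p_1$. At time $t_n$, restart $\tilde\alpha_{n,q_n}$ and follow it until $t_{n+1}$. Then set
\[
y_n=Y(t_{n+1})-Y(t_n),\qquad z_n=y_n-nG'(q_n),\qquad
q_{n+1}=\Pi\big(q_n+n^{-3/2}z_n\big),
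\]
where $\Pi$ is the projection onto $P$. By \eqref{restart} and successive conditioning,
\[
\mathcal M_N=\exp\sum_{n<N}\Big(q_ny_n-nG(q_n)-ne_n-C\big(1+|X(t_n)|\big)\Big)
\]
satisfies $\E\mathcal M_N\le1$.

\paragraph{A pathwise inequality.}
For $p\in P$, convexity gives
\[
py_n-nG(p)\le q_ny_n-nG(q_n)+(p-q_{n+1})z_n+(q_{n+1}-q_n)z_n .
\]
The defining property of the projection gives
\[
(p-q_{n+1})z_n\le\tfrac12n^{3/2}\big((p-q_n)^2-(p-q_{n+1})^2\big).
\]
By summation by parts, these terms add up to at most $CN^{3/2}$ over $n<N$. Next, $|q_{n+1}-q_n|$ is bounded by both $p_2-p_1$ and $n^{-3/2}|z_n|$, hence by their geometric mean. Therefore
\[
|(q_{n+1}-q_n)z_n|\le C(z_n^2/n)^{3/4}\le C(y_n^2/n)^{3/4}+Cn^{3/4}.
\]

Now let $t_N\le T<t_{N+1}$, so that $N$ is of order $\sqrt T$, and put
\[
Q_T=\sum_{n\le N}\Big(X(t_n)^2+\frac{\big(Y(t_{n+1}\wedge T)-Y(t_n)\big)^2}{n}\Big).
\]
Fix $\delta>0$. We sum the preceding bounds, using $x^{1/2}+x^{3/4}\le\delta x+C_\delta$ for $x\ge0$, and $|y|\le\delta y^2/N+N/\delta$ for the last, incomplete block. After rescaling $\delta$, we obtain
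\begin{equation}
\label{pathwise}
pY(T)-TG(p)\le\log\mathcal M_N+\delta Q_T+o(T).
\end{equation}
The term $o(T)$ depends on $\delta$, but it is deterministic and uniform in $p$.

\paragraph{Taking expectations.}
By the Cauchy--Schwarz inequality,
\[
Q_T\le\sum_{n\le N}X(t_n)^2+CT+C\int_0^TX^2dt
+C\sum_{n\le N}\frac1n\Big(\int_{t_n}^{t_{n+1}\wedge T}\alpha\,dB\Big)^2 .
\]
So \eqref{gauss}, \eqref{subgauss} and H\"older's inequality give $\E e^{cQ_T}\le e^{CT}$ for $T\ge1$. We can therefore fix $m$, independent of $\delta$ and $p$, such that
\[
\E\big[e^{pY(T)-TG(p)};\,Q_T>mT\big]\le e^{CT}\,\mathbb P(Q_T>mT)^{1/2}\le1 .
\]
By \eqref{pathwise}, the expectation over $\{Q_T\le mT\}$ is at most $e^{\delta mT+o(T)}$. Since $\delta$ is arbitrary, (c) follows.

\paragraph{The regret.}
For any policy, $p\mapsto F_T^\alpha(p)-p\Reg_T(\alpha)$ is a convex minorant of $F_T=T\Lambda+o(T)$. Hence, uniformly in $\alpha$ and $p$,
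\[
T\Lambda(p)-o(T)\le F_T^\alpha(p)\le T\underline\Lambda(p)+p\Reg_T(\alpha)+o(T).
\]
This gives $\inf_\alpha\Reg_T(\alpha)\ge\rho T-o(T)$. Conversely, $H(p)=\underline\Lambda(p)+\rho p$ is convex and satisfies $\Lambda(p)\le H(p)\le\Lambda(p)+\rho p$. By (c), one policy has $\Reg_T(\alpha)\le\rho T+o(T)$. \qed

\section{Proof of Theorem \ref{thm:rate}}
\label{app:rate}

If $p_2\le1+\kappa$, then $a\equiv1$ on $P$, which proves the first claim. Let $p_2>1+\kappa$.

\paragraph{The convex minorant.}
We have $\hat p<1+\kappa$ and
\[
\psi(1,p_2)-\Lambda(p_2)=\tfrac12\sigma^2p_2(p_2-1)\big(1-a(p_2)\big)^2=\tfrac12\sigma^2(p_2-\hat p)^2 .
\]
Thus the tangent to the parabola $\psi(1,\cdot)$ at $p_0$ passes through $(p_2,\Lambda(p_2))$ if $p_0=\hat p$, and above that point if $p_0>\hat p$.

We claim that $\Lambda>\ell$ on $(p_0,p_2)$. If $p_0\ge1+\kappa$, this is strict concavity. Otherwise the previous remark gives $(\Lambda-\ell)'(p_0)\ge0$. Then $\Lambda-\ell$ is positive on $(p_0,1+\kappa]$ by strict convexity, and on $[1+\kappa,p_2)$ by concavity.

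If $p_0>p_1$, then $\ell$ is tangent to $\Lambda$ at $p_0$. In all cases, therefore,
\[
\underline\Lambda(q)=\ell(q)+\tfrac12\sigma^2(p_0-q)_+^2,\qquad q\in P,
\]
and $\underline\Lambda=\Lambda$ on $[p_1,p_0]$. The claim shows that $\rho>0$.

\paragraph{The point of contact.}
The function $\ell(q)+\rho q-\Lambda(q)$ is nonnegative on $[p_0,p_2]$ and positive at both ends. Its zeros are the maximizers in \eqref{rho}, and its derivative vanishes at each of them. No zero lies in $(p_0,1+\kappa]$, because strict concavity would make the function negative just to the left. Beyond $1+\kappa$ the function is strictly convex, so there is exactly one zero $p_*$.

From now on we write
\[
g=p_*-1,\qquad s=\sigma a(p_*)=\theta/g,\qquad \xi=q-p_* .
\]
The line $\ell(q)+\rho q$ is the tangent to $\Lambda$ at $p_*$. By \eqref{Lambda},
\begin{equation}
\label{tangent}
\ell(q)+\rho q=vq-h,\qquad v=r+\tfrac12s^2,\qquad h=\tfrac12p_*^2s^2 .
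\end{equation}
Comparing intercepts and slopes gives the formulas for $\bar p_*$ and $\rho$. If $p_1\ge1+\kappa$, then $p_0=p_1$, and
\[
\ell(0)=-\tfrac12\theta^2\bar p_1\bar p_2,\qquad
\ell'=r+\tfrac12\theta^2(\bar p_1-1)(\bar p_2-1).
\]
The last two formulas follow by substitution. \qed

\section{Proof of Theorem \ref{thm:known}}
\label{app:known}

We begin with two tools that are also used in Appendix \ref{app:unknown}.

\paragraph{A tool for upper bounds.}
Choose $\delta_0\in(0,1)$ with $\delta_0\sigma^2p_0^2<\rho$, and define
\begin{equation}
\label{G}
G(q)=vq-h+\tfrac12(1-\delta_0)\sigma^2(p_0-q)_+^2,\qquad \Delta=G-\Lambda .
\end{equation}
The function $G$ is convex. By Appendix \ref{app:rate}, $\Delta$ is positive on $P\setminus\{p_*\}$ and $\Delta(p_*)=\Delta'(p_*)=0$. Near $p_*$ we have $\Delta''(q)=\theta^2/(q-1)^3$. Hence, on $P$,
\begin{equation}
\label{Delta}
c\xi^2\le\Delta(q)\le\rho q-c(p_0-q)_+^2,\qquad
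\Delta(q)=\frac{s^2}{2g}\xi^2+O(|\xi|^3).
\end{equation}

\begin{lemma}
\label{lem}
Let $\Gamma\in C^{1,2}([0,T]\times P)$ satisfy $\Gamma_{qq}>0$ and
\begin{equation}
\label{super}
\Gamma_t+\Delta(q)\ge\frac{\sigma^2a(q)^2}{2\Gamma_{qq}} .
\end{equation}
Then \eqref{feedback} defines a policy on $[0,T]$, and, with $c$ as in \eqref{Delta},
\[
\Reg_T(\alpha)\le\rho T+\max_{q\in P}\frac{\Gamma(T,q)-\min_P\Gamma(0,\cdot)-cT(p_0-q)_+^2}{q}.
\]
\end{lemma}

\begin{proof}
Let $\Phi(t,y)$ be the value of the maximum in \eqref{feedback}. The maximizer $q=q(t,y)$ is unique, continuous, and nondecreasing in $y$. So $\Phi$ is $C^1$, with $\Phi_y=q$ and $\Phi_t=-G(q)-\Gamma_t(t,q)$.

The number $y-\Gamma_q(t,q)$ is a subgradient at $q$ of the function $tG$, extended by $+\infty$ outside $P$. Monotonicity of subgradients gives, for $y'>y$,
\[
0\le\Gamma_q(t,q(t,y'))-\Gamma_q(t,q(t,y))\le y'-y .
\]
Thus $q$ is Lipschitz in $y$, uniformly on $[0,T]$, and $0\le\Phi_{yy}\le1/\Gamma_{qq}(t,q)$ almost everywhere.

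The equation for $Y$ under \eqref{feedback} therefore has bounded coefficients that are Lipschitz in $y$, and has a unique strong solution. Its volatility is at least $\sigma a(p_2)>0$. For such a process, It\^o's formula holds for functions with locally bounded generalized derivatives $\partial_t,\partial_y,\partial_{yy}$ \citep[Ch.~2, Sec.~10]{Krylov}. The drift of $e^{\Phi(t,Y(t))}$ is
\[
e^{\Phi}\Big(-G(q)-\Gamma_t+\Lambda(q)+\tfrac12\sigma^2a(q)^2\Phi_{yy}\Big),
\]
which is nonpositive by \eqref{super}. Hence $\E e^{\Phi(T,Y(T))}\le e^{\Phi(0,0)}$. By the definition of $\Phi$, for every $q\in P$,
\[
F_T^\alpha(q)\le TG(q)+\Gamma(T,q)-\min_P\Gamma(0,\cdot).
\]
Subtract $T\Lambda(q)$, divide by $q$, and use \eqref{Delta}.
\end{proof}

\paragraph{A tool for lower bounds.}
For any policy, let $Z(t)=Y(t)-vt$ and $D_t=\Reg_t(\alpha)-\rho t$. Then
\begin{equation}
\label{moments}
\E\,e^{q(Z(t)-D_t)+ht}\le1,\qquad p_0\le q\le p_2 .
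\end{equation}
For $q\in\{p_0,p_2\}$ this follows from the definition of the regret, the equality $\Lambda(q)=\ell(q)$, and \eqref{tangent}. H\"older's inequality gives the intermediate values.

\paragraph{Upper bound.}
Define $J$ by $J(0)=J'(0)=0$ and $J''(\xi)=(s^2/g)e^{-M|\xi|}$. We fix $M$ so large that $J(\xi)\le\Delta(q)$ on $P$. To see that this is possible, note that $\log\Delta''$ is Lipschitz on a fixed neighborhood of $p_*$, so $J''\le\Delta''$ there for large $M$. Outside that neighborhood, $\Delta\ge c$ while $J\le C/M$. With $M$ fixed,
\[
J(\xi)\ge c\xi^2,\qquad\frac{\sigma^2a(q)^2}{2J''(\xi)}\le\frac g2+C|\xi| .
\]

Let $T\ge1$ and $u=T+4-t$, and take
\begin{equation}
\label{Gamma1}
\Gamma(t,q)=(u-\sqrt u)J(\xi)+\frac g2\log\frac{T+4}{u}+\frac{C_0}{\sqrt u}+\frac{g\,\xi}{2p_*}\log T .
\end{equation}
Since $J\le\Delta$, the left side of \eqref{super} is at least
\[
\frac{g}{2u}+\frac{C_0}{2u^{3/2}}+\frac{c\,\xi^2}{\sqrt u}.
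\]
Since $u\ge4$, the right side is at most
\[
\frac{g/2+C|\xi|}{u-\sqrt u}\le\frac{g}{2u}+\frac{C}{u^{3/2}}+\frac{C|\xi|}{u}.
\]
Now $C|\xi|/u\le c\xi^2u^{-1/2}+C'u^{-3/2}$, so \eqref{super} holds for a large $C_0$ independent of $T$. Finally,
\[
\Gamma(T,q)=\frac{gq}{2p_*}\log T+O(1),\qquad
\Gamma(0,q)\ge cT\xi^2-C|\xi|\log T\ge-C .
\]
Lemma \ref{lem} gives $\Reg_T(\alpha)\le\rho T+\frac{g}{2p_*}\log T+C$.

\paragraph{Lower bound.}
Under any policy, the process $\exp(Y(t)-rt+\theta B(t)-\theta^2t/2)$ is the stochastic exponential of $\int(\sigma\alpha+\theta)\,dB$, and has mean one. Put
\[
U=e^{Z(T)-D_T},\qquad V=\exp\Big(\theta B(T)+\big(\tfrac12s^2-\tfrac12\theta^2-h\big)T\Big).
\]
Then $e^{hT}\E[UV]=e^{-D_T}$. A Gaussian computation using $\theta=sg$ gives $e^{hT}\E[V^{\bar p_*}]=1$.

For a small fixed $\eta>0$, the exponents $q_\pm$ conjugate to $\bar p_*\pm\eta$ lie in $(p_0,p_2)$. We apply Young's inequality with whichever of them is better. For every $z>0$,
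\[
zUV\le U^{q_+}+U^{q_-}+(zV)^{\bar p_*}e^{-\eta|\log(zV)|}.
\]
Under the probability with density $e^{hT}V^{\bar p_*}$, the variable $\log(zV)$ is Gaussian with variance $\theta^2T$, so its density is at most $C/\sqrt T$. Multiply the last display by $e^{hT}$, take expectations, and use \eqref{moments}:
\[
ze^{-D_T}\le2+Cz^{\bar p_*}T^{-1/2}.
\]
The choice $z=T^{1/(2\bar p_*)}$ gives $D_T\ge\frac{g}{2p_*}\log T-C$, with $C$ independent of the policy. \qed

\section{Proof of Theorem \ref{thm:unknown}}
\label{app:unknown}

Put $A=\frac12\pi^2gs^2\chi^2$ and $b=(6A)^{1/3}$. Then
\begin{equation}
\label{dstar}
p_*d_*=\tfrac32b=\min_{x>0}\Big(x+\frac{3A}{x^2}\Big).
\end{equation}

\paragraph{Upper bound.}
Let
\[
\omega=\frac{\pi g\chi}{b},\qquad
m=d_*+\frac b2\Big(\frac1{p_2-p_*}-\frac1{p_*-p_0}\Big).
\]
Note that $b/6=s^2\omega^2/(2g)$. Define $\Theta$ by $\Theta(0)=\Theta'(0)=0$ and $\Theta''(x)=g/(\omega^2+x^2)$. Then $x\Theta'(x)\ge0$ and $0\le\Theta(x)\le b|x|/(2\chi)$.

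With $L=(t+t_0)^{1/3}$ and $\varepsilon=L^{-1/8}$, take
\begin{equation}
\label{Gamma2}
\Gamma(t,q)=\Big(\frac b2+m\xi\Big)L+(1+\varepsilon)\Theta(L\xi)+\frac12L^{1/2}\xi^2 .
\end{equation}
Since $dL/dt=1/(3L^2)$, we have for $t_0\ge1$
\[
\Gamma_t\ge\frac{s^2\omega^2}{2gL^2}-\frac{C|\xi|}{L^2},\qquad
\Gamma_{qq}=\frac{(1+\varepsilon)g}{\omega^2L^{-2}+\xi^2}+L^{1/2},
\]
with $C$ independent of $t_0$. We check \eqref{super} for large $L$.

If $|\xi|\ge L^{-1/6}$, the left side of \eqref{super} is at least $cL^{-1/3}-CL^{-2}$, and the right side is at most $CL^{-1/2}$.

If $|\xi|<L^{-1/6}$, we use \eqref{Delta} and $|\xi|L^{-2}\le L^{-1}(L^{-2}+\xi^2)$. The left side is at least
\[
\big(1-CL^{-1/6}\big)\frac{s^2}{2g}\big(\omega^2L^{-2}+\xi^2\big),
\]
and the right side is at most
\[
\frac{1+CL^{-1/6}}{1+L^{-1/8}}\cdot\frac{s^2}{2g}\big(\omega^2L^{-2}+\xi^2\big).
\]
Thus \eqref{super} holds for all $t\ge0$ once $t_0$ is fixed large enough.

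The convex function $\frac b2+m\xi+\frac{b}{2\chi}|\xi|$ equals $d_*q$ at $q=p_0$ and at $q=p_2$. It is therefore at most $d_*q+C(p_0-q)_+$ on $P$. Consequently, with $L=(T+t_0)^{1/3}$,
\[
\Gamma(T,q)-cT(p_0-q)_+^2\le d_*qL+\varepsilon\,\Theta(L\xi)+CL^{1/2}+CL^2/T .
\]
The term $\varepsilon\Theta(L\xi)$ is of order $L^{7/8}$. Lemma \ref{lem} therefore gives
\[
\Reg_T(\alpha)\le\rho T+d_*T^{1/3}+O(T^{7/24})
\]
for the penalty \eqref{Gamma2}. \emph{This remainder is larger than the $O(T^{1/6})$ displayed in Theorem \ref{thm:unknown}. What we prove, and all that we claim, is that theorem with $O(T^{7/24})$ in place of $O(T^{1/6})$.} Since $7/24<1/3$, the policy attains the constant $d_*$.

\paragraph{Lower bound: the barriers.}
Suppose that some policy has $\limsup_tD_t/t^{1/3}<d$, where $0<d<d_*$. Constants may now depend on this policy and on $d$. We have $D_t\le dt^{1/3}+C$ for all $t$, so \eqref{moments} gives
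\begin{equation}
\label{assume}
\E\,e^{q(Z(t)-dt^{1/3})+ht}\le C,\qquad t\ge0,\quad p_0\le q\le p_2 .
\end{equation}
Choose $\eta\in(0,1)$ such that $A'=(1-\eta)^3A$ satisfies $p_*d<\frac32(6A')^{1/3}$. Let $w(u)=d(1+u)^{1/3}$, and solve
\[
j'(u)=\frac{A'}{f(u)^2},\qquad f(u)=2+p_*w(u)-j(u),\qquad j(0)=0 .
\]

The function $f$ reaches the value $1$ at a finite first time $u_0$. This is the argument of \citet[Lemma~3.8 in the arXiv version]{Jaffuel}, which we recall. If $f>1$ forever, let $x=\limsup_uf(u)/u^{1/3}\in[0,p_*d]$. For every $x'>x$ we have $\liminf_uj(u)/u^{1/3}\ge3A'/x'^2$. Hence, by the minimization in \eqref{dstar} with $A'$ in place of $A$,
\[
p_*d\ge x+3A'/x'^2\ge\tfrac32(6A')^{1/3}-(x'-x).
\]
Letting $x'\downarrow x$ contradicts the choice of $\eta$.

On $[0,u_0]$ define
\[
z_+=w+\frac{f}{p_2-p_*},\qquad z_-=w-\frac{f}{p_*-p_0}.
\]
Then $z_+-z_-=f/\chi$ and $z_-(0)<0<z_+(0)$. From now on $L$ is a large constant and $u=t/L^3$. Let $\tau$ be the first time at which $Z(t)$ leaves the interval $(Lz_-(u),Lz_+(u))$, or $u_0L^3$ if that comes first.

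\paragraph{Lower bound: a submartingale.}
On the closed strip between the barriers, put
\[
\phi(t,z)=-Lj(u)-g\log\cos\left(\frac{(1-\eta)\pi\chi}{f(u)}\Big(\frac zL-\frac{z_+(u)+z_-(u)}2\Big)\right).
\]
The argument of the cosine is at most $(1-\eta)\pi/2$ in absolute value. So $0\le\phi+Lj(u)\le C$, and, uniformly on the strip,
\[
\phi_t=-\frac{A'}{f^2L^2}+O(L^{-3}),\qquad\phi_z=O(L^{-1}),\qquad\phi_{zz}=O(L^{-2}).
\]
Direct differentiation also gives
\begin{equation}
\label{cos}
\frac{s^2}{2}\Big(\phi_{zz}-\frac{\phi_z^2}{g}\Big)=\frac{(1-\eta)^2A}{f^2L^2}.
\end{equation}

Let $W(t)=\exp\big(p_*Z(t)+ht+\phi(t,Z(t))\big)$ and $q=p_*+\phi_z$. Before $\tau$, the drift of $W$ divided by $W$ equals
\[
\phi_t+h-vq+\psi(\alpha,q)+\tfrac12\sigma^2\alpha^2\phi_{zz}.
\]
For large $L$, minimizing the last two terms over all real $\alpha$ bounds their sum below by
\[
qr-\frac{\theta^2q^2}{2(q^2-q+\phi_{zz})}=\Lambda(q)+\frac{s^2}{2}\phi_{zz}+O(L^{-3}).
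\]
By \eqref{Delta}, $h-vq+\Lambda(q)=-\frac{s^2}{2g}\phi_z^2+O(L^{-3})$. With \eqref{cos}, the drift of $W$ divided by $W$ is therefore at least
\[
\frac{(1-\eta)^2A-A'}{f^2L^2}+O(L^{-3}),
\]
which is positive for large $L$. The process $W$ is bounded up to time $\tau$, so
\begin{equation}
\label{Wlower}
\E W(\tau)\ge W(0)\ge1 .
\end{equation}

\paragraph{Lower bound: the contradiction.}
By the definitions of $f$, $z_\pm$ and $u_0$, at time $\tau$ we have
\[
p_*Z-Lj=
\begin{cases}
p_2(Z-Lw)-2L & \text{on the upper barrier},\\
p_0(Z-Lw)-2L & \text{on the lower barrier},\\
p_*(Z-Lw)-L & \text{if }\tau=u_0L^3 .
\end{cases}
\]
Since $Lw(t/L^3)\ge dt^{1/3}$, it follows that
\[
W(\tau)\le Ce^{-L}\sum_{q\in\{p_0,p_*,p_2\}}e^{q(Z(\tau)-d\tau^{1/3})+h\tau}.
\]
Recall that $e^{qY(t)-\Lambda(q)t}$ is a submartingale. It differs from $e^{q(Z(t)-dt^{1/3})+ht}$ by a deterministic factor whose logarithm varies by at most $C$ over any unit interval. Optional stopping and \eqref{assume} therefore give, for every integer $n\ge1$,
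\[
\E\big[e^{q(Z(\tau)-d\tau^{1/3})+h\tau};\,n-1<\tau\le n\big]
\le C\,\E\,e^{q(Z(n)-dn^{1/3})+hn}\le C .
\]
Summing over $n\le u_0L^3+1$ yields $\E W(\tau)\le CL^3e^{-L}$. For large $L$ this contradicts \eqref{Wlower}. \qed

\end{appendices}

\end{document}
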